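# Turing meets Denjoy–Carleman: Smoothness That Forces Uncomputable Optimum Distances

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Guarantees for automated decisions often rest on smoothness assumptions about the data. For two computable probability densities on a cube, the distance between their disjoint supports is known to be uncomputable in some cases. We ask whether more smoothness removes these cases, and find that it can instead remove all the others. Let the $k$th derivatives be bounded by a constant times $M_k$, where $M$ is a computable log-convex sequence with finite sum $s=\sum_k M_{k-1}/M_k$. If $M_k/k!$ is also log-convex, a number $d$ strictly between zero and the diameter of the cube is such a distance if and only if $d+\frac4\pi s$ is computable from above. In the associated Roumieu class, the distances correspond exactly to the cone above $s$ in Solovay reducibility, and every cone occurs. In particular, there are classes in which separated computable densities exist and all their distances are Martin-Löf random. We also obtain a computable Denjoy–Carleman theorem: for computable log-convex $M$, the computable members of the Beurling class are quasianalytic if and only if $s$ is infinite or Martin-Löf random.

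## I. Introduction

A classifier that is to be trusted in a critical application needs a certificate of how much noise it tolerates. The best possible tolerance is governed by the distance between the regions to be told apart. Whether a digital computer can determine this distance is therefore a basic question in the assessment of automated decision-making.

Boche, Böck, Speidel and Fitzek [1] studied this question for regions that are supports of computable functions. Their Theorem 1 states that, for every fixed order of differentiability, the possible distances are all nonnegative numbers below the diameter of the data space that are computable from above. Some of these numbers are uncomputable. Their approach goes back to work on the bandwidth of computable signals [2].

Such a theorem says that some instances are hard. It leaves room for the hope that quantitative bounds on all derivatives would exclude them. There is a precedent for this hope: Gevrey bounds make maximization and integration tractable [3].

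This article determines what such bounds do to the distance. Under computable log-convex bounds that still admit compact supports, uncomputable distances never disappear, whereas the computable ones may disappear entirely. The outcome is controlled by one real number, the Denjoy–Carleman sum of the bounds. Classical analysis asks whether this sum is finite. For computable functions, it also matters whether it is computable and whether it is random. To our knowledge, this dependence has not been observed before.

Section II formulates the problem and previews the answers. Sections III and IV collect preliminaries. Sections V to VIII contain the four main results, and Section IX concludes.

Our analytic method is classical. Estimating a flat function through an outer function in a half-plane goes back to Carleman [4]. Bang [5] related the decay of a flat function to tails of the Denjoy–Carleman sum, and Matsaev and Sodin [6] found precise asymptotics. Lemmas 1 and 2 below belong to this circle of ideas. The new observation is that, after removing one uncomputable translation, the extremal function is computable, and so is the error term in the estimate. The acceleration of a nonrandom series in Section VII is in the spirit of Bienvenu and Shen [7].

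## II. Problem Formulation and Outline

Throughout, $N\ge1$ is an integer, $b>0$ is rational, and the data space is $[0,b]^N$. We put $I:=(0,b\sqrt N)$.

**Definition 1.** A *task* is a pair $(f_0,f_1)$ of computable probability densities that vanish outside $[0,b]^N$ and whose supports $\mathcal D_0,\mathcal D_1$ are disjoint. Following [1], its *optimum distance* is
$$d_{\inf}(f_0,f_1):=\min\{\|x_0-x_1\|_2:x_0\in\mathcal D_0,\ x_1\in\mathcal D_1\}\in I .$$
For a class $\mathcal C$ of functions, $\Delta(\mathcal C)$ is the set of optimum distances of tasks with $f_0,f_1\in\mathcal C$.

We regard the class $\mathcal C$ as prior information supplied to a learning algorithm. Our question is: *how does $\Delta(\mathcal C)$ change as this prior demands more and more smoothness?*

The mechanism behind the answer is as follows. A very smooth density cannot rise quickly from zero, so its support has a collar on which it is nearly invisible. At the $n$th level of precision, the collar is at least about $\frac2\pi T_n$ wide, where $T_n$ is the $n$th tail of the Denjoy–Carleman sum $s$. Each of the two supports has such a collar. Anyone who knows the optimum distance can thus bound $T_n$ from above, and so compute $s$. If $s$ is uncomputable, then no task has a computable optimum distance. We will see that this is exactly the obstruction, under a standard regularity condition even with the constant $\frac2\pi$.

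## III. Preliminaries: Smooth Functions

**Definition 2.** A *weight* is a computable sequence $M=(M_k)_{k\ge0}$ of positive reals with $M_0=1$ such that $a_k:=M_{k-1}/M_k$ is nonincreasing. It is *regular* if $ka_k$ is nonincreasing, that is, if $M_k/k!$ is log-convex. We write
$$s:=\sum_{k\ge1}a_k,\qquad s_n:=\sum_{k\le n}a_k,\qquad T_n:=s-s_n .$$

Monotonicity gives $a_k\le s/k$. For $h>0$ and smooth $f$, define
$$\|f\|_{M,h}:=\sup_{k\ge0}\ \sup_{\|u\|_2=1}\ \sup_x\frac{|\partial_u^kf(x)|}{h^kM_k},$$
where $\partial_u$ is the derivative in direction $u$. Among the functions in $C^\infty(\mathbb R^N)$ that vanish outside $[0,b]^N$, we distinguish three classes:

- the *Banach class* $\mathcal C^M$, where $\|f\|_{M,1}<\infty$;
- the *Roumieu class* $\mathcal C^{\{M\}}$, where $\|f\|_{M,h}<\infty$ for some $h>0$;
- the *Beurling class* $\mathcal C^{(M)}$, where $\|f\|_{M,h}<\infty$ for all $h>0$.

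A function is *flat* at a point if it vanishes there together with all its derivatives. We use the Denjoy–Carleman theorem in the following form [8, Sec. 1.3], [9, Sec. 4].

- If $s=\infty$, then a function on an interval with $\|f\|_{M,h}<\infty$ for some $h$ that is flat at one point vanishes identically.
- If $s<\infty$ and $q'<q$, there is a smooth $\chi$ with $\chi=1$ on $(-\infty,q']$, $\chi=0$ on $[q,\infty)$, and $\|\chi\|_{M,h}<\infty$ for all $h$.

Since $M_jM_{k-j}\le M_k$, the Leibniz rule gives
$$\|fg\|_{M,h+h'}\le\|f\|_{M,h}\,\|g\|_{M,h'}. \tag{1}$$
For regular weights, products need not increase $h$. Let $[f]_M$ be defined like $\|f\|_{M,1}$, with $M_k/(k+1)^2$ in place of $M_k$. Regularity gives $\binom kjM_jM_{k-j}\le M_k$, and
$$\sum_{j=0}^k\frac{(k+1)^2}{(j+1)^2(k-j+1)^2}\le\sum_{j=0}^k\Big(\frac1{j+1}+\frac1{k-j+1}\Big)^2<7 .$$
Hence, for regular $M$,
$$[fg]_M\le7\,[f]_M\,[g]_M. \tag{2}$$

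Both directions of our first theorem use the same holomorphic function,
$$\Lambda(z):=\frac2\pi\int_1^\infty\frac{z\log u}{z^2+u^2}\,du,\qquad\operatorname{Re}z>0 .$$

**Lemma 1.** *Let $z=y+i\xi$ with $y>0$.*

*(a) $\operatorname{Re}\Lambda(z)=\frac1\pi\int_{\mathbb R}\frac{y\log^+|u|}{y^2+(\xi-u)^2}\,du$.*

*(b) $\operatorname{Re}\Lambda(z)\ge\log^+|z|$ and $\operatorname{Re}\Lambda(z)\ge\Lambda(y)$.*

*(c) $|\Lambda(z)-\frac2\pi z|\le|z|^2$ if $|z|<1$.*

*(d) $\frac2\pi y-y^2\le\Lambda(y)\le\frac2\pi y$, and $\Lambda(y)/y\to0$ as $y\to\infty$.*

*Proof.* Part (a) follows from $\frac{2z}{z^2+u^2}=\frac1{z-iu}+\frac1{z+iu}$.

The Poisson integral of $\log|u|$ is $\log|z|$. Since $\log^+\ge\max(0,\log)$, this gives the first inequality in (b). For the second, write $\log^+|u|=\int_1^\infty\mathbf 1_{\{|u|>r\}}\,dr/r$. The mass of the Poisson kernel outside $[-r,r]$ is smallest when $\xi=0$.

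For $|z|<1$, termwise integration gives $\Lambda(z)=\frac2\pi\sum_{j\ge0}(-1)^jz^{2j+1}/(2j+1)^2$, which implies (c).

The lower bound in (d) follows from (c) for $y<1$ and from $\Lambda(y)>0$ for $y\ge1$. The rest of (d) follows from $\int_1^\infty u^{-2}\log u\,du=1$ and dominated convergence. ∎

The next lemma quantifies the collar. It involves no computability.

**Lemma 2.** *Let $s<\infty$ and $h>0$. Let $g\in C^\infty(\mathbb R)$ have compact support in $[0,\infty)$, of measure at most $L$, and let $L\|g\|_{M,h}\le B$. There is a constant $C$, depending only on $M$, $h$ and $B$, such that*
$$|g(t)|\le C\exp\Big(\sqrt n\,\big(t-\tfrac{2}{\pi h}T_n\big)\Big)\qquad(t\ge0,\ n\ge2).$$

*Proof.* Replacing $M_k$ by $h^kM_k$, we may assume $h=1$. Let $G(z)=\int g(t)e^{-zt}dt$. Integration by parts gives $|z^kG(z)|\le BM_k$ for $\operatorname{Re}z\ge0$. Taking $k$ to be the number of indices $j$ with $a_j|\xi|>1$, we obtain
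$$|G(i\xi)|\le B\prod_{j\ge1}\min\{1,(a_j|\xi|)^{-1}\}.$$
The function $H(z)=(1+z)^2G(z)$ is entire and bounded on the closed right half-plane. The first two factors of the product absorb $1+\xi^2$, so with $B'=B(1+M_2)$,
$$\log|H(i\xi)|\le\log B'-\sum_{k>n}\log^+(a_k|\xi|).$$
The logarithm of the modulus of such a function is at most the Poisson integral of its boundary values. Lemma 1(a), (b) and (d) therefore give
$$\log|H(y+i\xi)|\le\log B'-\sum_{k>n}\Lambda(a_ky)\le\log B'-\tfrac2\pi yT_n+y^2\sum_{k>n}a_k^2 .$$
Take $y=\sqrt n$. As $a_k\le s/k$, the last term is at most $s^2$. Fourier inversion yields
$$|g(t)|\le\frac{e^{ty}}{2\pi}\int_{\mathbb R}\frac{|H(y+i\xi)|}{(1+y)^2+\xi^2}\,d\xi\le B'e^{s^2}\exp\big(y(t-\tfrac2\pi T_n)\big).\qquad∎$$

## IV. Preliminaries: Computability Theory

Computability of reals, sequences and continuous functions has its standard meaning in computable analysis [10]. Sums and integrals of computable functions are computable whenever their tails have computable bounds tending to zero.

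As in [1], $\Pi_1$ is the set of reals that are infima of computable sequences of rationals, and $\Sigma_1=-\Pi_1$. A real is computable if and only if it lies in both sets. Both sets are closed under addition and under multiplication by nonnegative computable numbers. A finite infimum of a computably enumerable (c.e.) family of uniformly computable reals lies in $\Pi_1$.

If $s<\infty$, then $s\in\Sigma_1$. Consequently, for computable $c'\le c$,
$$x+cs\in\Pi_1\ \Longrightarrow\ x+c's\in\Pi_1. \tag{3}$$

A *Martin-Löf test* is a sequence $(U_m)_{m\ge1}$ of uniformly effectively open subsets of $\mathbb R$, where $U_m$ has measure at most $2^{-m}$. A real is *random* if it avoids $\bigcap_mU_m$ for every test. Random reals are uncomputable, and $x$ is random if and only if $-x$ is. Chaitin's $\Omega$ is a random element of $\Sigma_1$.

We use three published results.

**Fact 1** (Downey, Hirschfeldt and Nies [11]). For $\alpha,\beta\in\Sigma_1$, the number $\alpha$ is Solovay reducible to $\beta$, written $\alpha\le_S\beta$, if and only if $\beta-c\alpha\in\Sigma_1$ for some rational $c>0$. The reader may take this as the definition of the preorder $\le_S$.

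**Fact 2** (Solovay; Calude, Hertling, Khoussainov and Wang [12]; Kučera and Slaman [13]). A number $\beta\in\Sigma_1$ is random if and only if $\alpha\le_S\beta$ for all $\alpha\in\Sigma_1$.

**Fact 3** (Barmpalias and Lewis-Pye [14, Thm. 1.7]). Let $\alpha,\beta\in\Sigma_1$ be random, with increasing computable rational approximations $(\alpha_m)$ and $(\beta_m)$. Then $\lim_m(\alpha-\alpha_m)/(\beta-\beta_m)$ exists, is positive and finite, and does not depend on the approximations.

Fact 3 extends to strictly increasing computable sequences of reals. Indeed, one may replace $\alpha_m$ by a rational between $\alpha_m$ and $\alpha_m+(\alpha_{m+1}-\alpha_m)/m$, which changes $\alpha-\alpha_m$ by a factor tending to one.

## V. Optimum Distance Is $\Pi_1$ Shifted by the Denjoy–Carleman Sum

Our first result identifies the optimum distances in the Banach class of a regular weight. The smoothness prior acts on the set $\Pi_1$ found in [1] by a translation.

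**Theorem 1.** *Let $M$ be a regular weight with $s<\infty$. Then*
$$\Delta(\mathcal C^M)=\Big\{d\in I:\ d+\tfrac4\pi s\in\Pi_1\Big\}.$$
*Each of these values is attained by a task whose supports are simplices. The inclusion "$\subseteq$" holds without regularity.*

We begin with the restriction on the distance.

**Lemma 3.** *Let $s<\infty$, let $h>0$ be rational, and let $(f_0,f_1)$ be a task with $\|f_i\|_{M,h}<\infty$ for $i=0,1$. Then $d+\frac4{\pi h}s\in\Pi_1$, where $d=d_{\inf}(f_0,f_1)$.*

*Proof.* Suppose that $f_i$ is flat at $p$ and $f_i(x)>0$. Put $u=(x-p)/\|x-p\|_2$, and let $g(t)=f_i(p+tu)$ for $t\ge0$ and $g(t)=0$ otherwise. Then $g$ is smooth, and its support has measure at most $b\sqrt N$. By Lemma 2, there is an integer $C$, depending only on $M$, $h$ and the task, such that
$$\|x-p\|_2\ge\frac2{\pi h}T_n-\frac1{\sqrt n}\log\frac C{f_i(x)}\qquad(n\ge2). \tag{4}$$

Now let $f_0(x_0)>0$ and $f_1(x_1)>0$. On the segment from $x_0$ to $x_1$, let $p_1$ be the first point of $\mathcal D_1$, and let $p_0$ be the last point of $\mathcal D_0$ before $p_1$. The open segment between $p_0$ and $p_1$ misses both supports, so $f_i$ is flat at $p_i$. Moreover,
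$$\|x_0-x_1\|_2\ge\|x_0-p_0\|_2+d+\|p_1-x_1\|_2 .$$
Applying (4) twice gives
$$Q(x_0,x_1,n):=\|x_0-x_1\|_2+\frac4{\pi h}s_n+\frac1{\sqrt n}\log\frac{C^2}{f_0(x_0)f_1(x_1)}\ \ge\ d+\frac4{\pi h}s .$$
As $n\to\infty$, the left side tends to $\|x_0-x_1\|_2+\frac4{\pi h}s$. The rational pairs with $f_0(x_0)>0$ and $f_1(x_1)>0$ form a c.e. set that is dense in $\mathcal D_0\times\mathcal D_1$. Hence $d+\frac4{\pi h}s$ is the infimum of $Q$ over these pairs and all $n\ge2$. This is a c.e. family of uniformly computable reals. ∎

For the converse, we need a computable function whose collar is as narrow as Lemma 2 permits. With Section VII in mind, we do not assume monotonicity.

**Lemma 4.** *Let $(w_k)_{k\ge1}$ be a computable summable sequence of positive reals with $w_k=O(k^{-1/2})$. Put $\sigma=\frac2\pi\sum_kw_k$, $W_0=1$ and $W_k=(w_1\cdots w_k)^{-1}$. There are a computable real function $g\in C^\infty(\mathbb R)$ and a constant $C$ such that*
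$$\min\operatorname{supp}g=-\sigma,\qquad\sup_t|g^{(k)}(t)|\le\frac{CW_k}{(k+1)^2}\quad(k\ge0).$$

*Proof.* For $\operatorname{Re}z>0$, put
$$E(z)=\sum_k\Lambda(w_kz),\qquad G(z)=z^{-6}e^{-E(z)}.$$
The series converges locally uniformly by Lemma 1(c). By Lemma 1(b),
$$|G(z)|\le W_l\,|z|^{-l-6}\qquad(l\ge0). \tag{5}$$
Define
$$g_*(t)=\frac1{2\pi}\int_{\mathbb R}G(1+i\xi)e^{i\xi t}\,d\xi .$$
This function is real because $G(\bar z)=\overline{G(z)}$.

*Derivatives.* By (5), $g_*$ is smooth and all its derivatives are bounded. For $k\ge4$, the choice $l=k-4$ gives
$$|g_*^{(k)}|\le\tfrac12W_{k-4}=\tfrac12w_{k-3}w_{k-2}w_{k-1}w_kW_k=O(W_k/k^2).$$

*Support.* By (5) and Cauchy's theorem, for every $y\ge1$,
$$e^{(1-y)t}g_*(t)=\frac1{2\pi}\int_{\mathbb R}G(y+i\xi)e^{i\xi t}\,d\xi .$$
The right side is bounded uniformly in $y$. Letting $y\to\infty$ shows that $g_*(t)=0$ for $t<0$. Fourier inversion now gives
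$$G(y)=\int_0^\infty g_*(t)e^{(1-y)t}dt\qquad(y>1).$$
If $g_*$ vanished on $[0,\delta]$ for some $\delta>0$, we would have $G(y)=O(e^{-\delta y})$. But Lemma 1(d) and dominated convergence give $E(y)=o(y)$. Thus $\min\operatorname{supp}g_*=0$.

*Computability.* Put $g(t)=e^\sigma g_*(t+\sigma)$. It has the required support and derivative bounds. Although $\sigma$ may be uncomputable, it cancels from the formula for $g$:
$$g(t)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-E_0(1+i\xi)}}{(1+i\xi)^6}\,e^{i\xi t}\,d\xi,\qquad E_0(z)=\sum_k\Big(\Lambda(w_kz)-\frac2\pi w_kz\Big).$$
Fix an integer $A$ with $\sum_kw_k\le A$ and $w_k\le A/\sqrt k$ for all $k$. If $|z|\le R$ and $n>A^2R^2$, Lemma 1(c) bounds the tail of $E_0$ beyond $n$ by
$$R^2\sum_{k>n}w_k^2\le\frac{A^2R^2}{\sqrt n}.$$
Since $\Lambda$ is computable, so is $\xi\mapsto E_0(1+i\xi)$. The integrand is bounded in modulus by $e^A(1+\xi^2)^{-3}$. Hence $g$ is computable. ∎

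It remains to turn this function into a task.

**Lemma 5.** *Let $g$ and $\sigma$ be as in Lemma 4, and let $d\in I$ satisfy $d+2\sigma\in\Pi_1$. There is a task $(f_0,f_1)$ with optimum distance $d$, whose supports are simplices, such that for every weight $M$:*

*(i) if $\|g\|_{M,h}<\infty$, then $\|f_i\|_{M,2(N+1)h}<\infty$;*

*(ii) if $M$ is regular and $[g]_M<\infty$, then $[f_i]_M<\infty$.*

*Proof.* For a real $r$ with $r+\sigma\in\Pi_1$, choose a computable sequence of rationals $(q_j)$ with infimum $r+\sigma$, and put
$$\phi_r(t)=\sum_{j\ge1}2^{-j}\int_0^\infty g(t-q_j-\tau)^2e^{-\tau}\,d\tau .$$
This function is computable and nonnegative. Its $j$th term is positive exactly when $t-q_j>-\sigma$, so $\phi_r(t)>0$ exactly when $t>r$. As an average of translates of $g^2$, it inherits the derivative bounds of $g^2$.

Let $\mathbf 1=(1,\dots,1)$, $u=\mathbf 1/\sqrt N$, $p=(b\sqrt N-d)/2$ and $\mu=p/\sqrt N\in(0,b/2)$. By hypothesis, $-p+\sigma\in\Pi_1$. Choose $r\in\mathbb Q-\sigma$ so close to $\mu$ that $0<r<\mu$ and $r+N(\mu-r)<b$. The function
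$$\phi_{-p}\big(-\langle x,u\rangle\big)\prod_{j=1}^N\phi_r(x_j)$$
is computable. Its support is the simplex
$$\mathcal D_0=\{x:\ x_j\ge r\text{ for all }j,\ \langle x,u\rangle\le p\}\subset(0,b)^N .$$
Divide the function by its integral, which is a positive computable number, to obtain $f_0$. Put $f_1(x)=f_0(b\mathbf 1-x)$.

The set $\mathcal D_0$ contains $pu$. The support of $f_1$ lies in $\{\langle x,u\rangle\ge p+d\}$ and contains $(p+d)u$. The optimum distance is therefore $d$.

Each of the $N+1$ factors is a function $\phi$ composed with an affine function whose gradient has length one. Such a composition does not increase bounds on directional derivatives. Thus (i) follows from (1), and (ii) follows from (2). ∎

*Proof of Theorem 1.* The inclusion "$\subseteq$" is Lemma 3 with $h=1$. For the converse, apply Lemma 4 with $w_k=a_k\le s/k$. Then $W_k=M_k$, $2\sigma=\frac4\pi s$ and $[g]_M<\infty$. Lemma 5(ii) provides the task. ∎

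The tasks constructed here are geometrically as simple as one could wish. They are two simplices exchanged by a point reflection, and the fixed hyperplane $\sum_jx_j=Nb/2$ separates them optimally. Even knowledge of an optimal classifier thus does not reveal how much noise it tolerates.

## VI. Uncomputability of Every Optimum Distance

Our second result concerns the Roumieu classes and needs no regularity. A smoothness class sets a minimum level of difficulty for its tasks. Every level above that minimum occurs, and any level can be the minimum.

**Theorem 2.** *Let $M$ be a weight with $s<\infty$. Then*
$$\Delta(\mathcal C^{\{M\}})=\{d\in I\cap\Pi_1:\ s\le_S-d\}.$$
*Moreover, every positive number in $\Sigma_1$ is the sum $s$ of some regular weight.*

*Proof.* By Fact 1 and (3), the right side consists of those $d\in I$ for which $d+cs\in\Pi_1$ for some rational $c>0$. Lemma 3 and (3) give "$\subseteq$".

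Conversely, given such $d$ and $c$, choose an integer $h$ with $\frac4{\pi h}\le c$. Apply Lemma 4 with $w_k=a_k/h$. Then $\|g\|_{M,h}<\infty$, and $d+2\sigma\in\Pi_1$ by (3). Lemma 5(i) provides the task.

For the last assertion, write the given number as $\sum_j\delta_j$ with a computable sequence of positive rationals. Since the harmonic series diverges, we can compute consecutive finite blocks $B_1,B_2,\dots$ that partition the positive integers and make
$$\kappa_j:=\delta_j\Big/\sum_{k\in B_j}\frac1k$$
nonincreasing. Put $a_k=\kappa_j/k$ for $k\in B_j$. This defines a regular weight with the required sum. ∎

**Corollary 1.** *Let $M$ be a weight with $s<\infty$. Then $\mathcal C^{\{M\}}$ contains tasks, and the following hold.*

*(a) If $s$ is computable, then $\Delta(\mathcal C^{\{M\}})=I\cap\Pi_1$.*

*(b) If $s$ is uncomputable, then every task in $\mathcal C^{\{M\}}$ has an uncomputable optimum distance.*

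*(c) If $s$ is random, then $\Delta(\mathcal C^{\{M\}})$ consists exactly of the random numbers in $I\cap\Pi_1$.*

*(d) There is a weight $M'\le M$ whose sum is finite and random.*

*Proof.* Every $d\in I\cap(\mathbb Q-s)$ is attained by Theorem 2, which also gives (a) at once. If $d$ is computable and $d+cs\in\Pi_1$ with rational $c>0$, then $s\in\Pi_1\cap\Sigma_1$. This proves (b). Part (c) follows from Fact 2.

For (d), take a weight with ratios $\tilde a_k$ and sum $\Omega$, and use the ratios $a_k+\tilde a_k$. The new sum $s+\Omega$ is random by Facts 1 and 2. ∎

The Gevrey weights $M_k=(k!)^\gamma$ with computable $\gamma>1$ have $s=\zeta(\gamma)$ and fall under (a). By (d), however, each class in Corollary 1 contains a smoother one in which the optimum distance is random for every task. In that class, no choice of task admits a stopping criterion for approximating the distance, even one designed for that task alone.

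The individual boundary points are affected too. Let $p$ be a boundary point of a support of a task in $\mathcal C^{\{M\}}$. The density is flat at $p$ and positive at rational points arbitrarily close to $p$. Given $p$ as an oracle, a search over $x$ and $n$ in (4) finds arbitrarily small upper bounds for tails $T_n$. Hence every such boundary point computes $s$.

## VII. Quasianalyticity of Computable Functions

Our third result shows that a smoothness prior can exclude all computable tasks while it still admits functions of compact support. For Beurling classes, this happens exactly when $s$ is finite and random.

**Theorem 3.** *For every weight $M$, the following are equivalent.*

*(a) The sum $s$ is infinite or random.*

*(b) If $f\in C^\infty[0,1]$ is computable, satisfies $\|f\|_{M,h}<\infty$ for all $h>0$, and is flat at some point, then $f=0$.*

*(c) The class $\mathcal C^{(M)}$ contains no task.*

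The flat point in (b) is not required to be computable.

*Proof.* (a)⇒(b). For $s=\infty$, this follows from the Denjoy–Carleman theorem. Let $s$ be finite and random, and suppose that $f\ne0$ is a counterexample. Choose a rational $q\in(0,1)$ with $f(q)\ne0$. After reflecting the interval if necessary, $f$ has a flat point in $[0,q)$. Let $p$ be the largest one.

The derivatives of $f$ are uniformly computable, because the bound $|f^{(k)}|\le\mathrm{const}\cdot M_k$ controls the errors of difference quotients. The points at which $f$ is not flat therefore form an effectively open subset of $[0,1]$. A rational $r\in[0,q]$ exceeds $p$ if and only if this set covers $[r,q]$. By compactness, the rationals in $(p,q]$ form a c.e. set. In particular, $p\in\Pi_1$.

Choose a rational $q'\in(p,q)$ and a cutoff $\chi$ as in Section III. It need not be computable. Let $g(t)=(\chi f)(p+t)$ for $0\le t\le q-p$, and $g(t)=0$ otherwise. Then $g$ is smooth, and $\|g\|_{M,h}<\infty$ for all $h$ by (1).

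Fix a rational $c>0$ and apply Lemma 2 with $h=2/(\pi c)$. There is an integer $C$ such that
$$r+cs_n+\frac1{\sqrt n}\log\frac C{|f(r)|}\ \ge\ p+cs$$
for all $n\ge2$ and all rational $r\in(p,q')$ with $f(r)\ne0$. These $r$ form a c.e. set. They accumulate at $p$, since otherwise $f$ would have a flat point in $(p,q)$. The infimum of the left side is thus $p+cs$, and so
$$p+cs\in\Pi_1\quad\text{for every rational }c>0 .$$
On the other hand, $-p\le_Ss$ by Fact 2, so $p+c_0s\in\Sigma_1$ for some rational $c_0>0$. Taking $c=c_0+1$ and subtracting gives $s\in\Pi_1$. Then $s$ is computable, a contradiction.

(b)⇒(c). Suppose $(f_0,f_1)$ is a task in $\mathcal C^{(M)}$, and choose a rational point $x$ with $f_0(x)>0$. The function $t\mapsto f_0(bt,x_2,\dots,x_N)$ is flat at $0$ and violates (b).

(c)⇒(a). Suppose $s$ is finite and not random. Choose a Martin-Löf test with $s\in\bigcap_mU_m$. Let $U_{m,k}$ be the union of the rational open intervals enumerated into $U_m$ within $k$ steps. Fix an integer $A\ge s$, compute rationals $\rho_k$ with $|\rho_k-s_k|\le1/k$, and put
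$$J_k=\Big[\rho_k-\frac{A+1}k,\ \rho_k+\frac1k\Big]\supseteq[s_{k-1},s_k],$$
$$L_k=1+\#\{m:\ 1\le m\le\sqrt k,\ J_k\subset U_{m,k}\}.$$
The sequence $(L_k)$ is computable. Both endpoints of $J_k$ tend to $s$, so each fixed $m$ is counted for all large $k$. Hence $L_k\to\infty$.

The intervals $[s_{k-1},s_k]$ have disjoint interiors and lengths $a_k$. The indices $k$ at which a given $m$ is counted therefore have total length at most $2^{-m}$. It follows that
$$\sum_kL_ka_k\le s+1,\qquad L_ka_k\le\frac{2A}{\sqrt k}.$$
Apply Lemma 4 with $w_k=L_ka_k$. Then $W_k=M_k/(L_1\cdots L_k)$, and $L_k\to\infty$ gives $\|g\|_{M,h}<\infty$ for every $h>0$. Choose $d\in I\cap(\mathbb Q-2\sigma)$. Lemma 5(i) gives a task in $\mathcal C^{(M)}$, so (c) fails. ∎

For finite random $s$, the Beurling class contains smooth densities supported in any ball inside the cube, but none of them is computable. A model that assumes this much smoothness together with separated regions is then mathematically consistent, yet no instance of it has densities that a digital computer can evaluate.

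## VIII. Convergence of the Empirical Distance

Our last result concerns learning from samples. In a Banach class with random sum, all tasks have asymptotically the same learning curve up to a constant factor.

Given a task, draw independent samples $X_1,\dots,X_m$ from $f_0$ and $Y_1,\dots,Y_m$ from $f_1$. Put
$$d_m:=\mathbb E\min_{i,j\le m}\|X_i-Y_j\|_2 .$$

**Theorem 4.** *Let $M$ be a weight whose sum $s$ is finite and random. For every task in $\mathcal C^M$ with optimum distance $d$, the limit*
$$\lim_{m\to\infty}\frac{d_m-d}{T_m}$$
*exists and lies in $[4/\pi,\infty)$. If $M$ is regular, the value $4/\pi$ is attained by some task.*

*Proof.* The sequence $(d_m)$ is computable, as its terms are integrals of computable functions over cubes. It converges to $d$, because the samples are almost surely dense in the supports.

It is also strictly decreasing. Take a pair of points at which the respective densities are positive, and move one of them slightly towards the other. This gives a strictly closer pair with the same property. With positive probability, the first $m$ samples from each density lie near the first pair and the next samples lie near the second.

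By Corollary 1(c), the number $-d\in\Sigma_1$ is random. Fact 3, applied to $(-d_m)$ and $(s_m)$, shows that the limit exists and is finite. We may evaluate it using any other strictly increasing computable approximation of $-d$.

By Lemma 3, $-d=\frac4\pi s+\beta$ with $\beta\in\Sigma_1$. Choose a nondecreasing computable sequence of rationals $\beta_m\to\beta$, and use the approximation $\frac4\pi s_m+\beta_m$. The limit then equals
$$\frac4\pi+\lim_{m\to\infty}\frac{\beta-\beta_m}{T_m}\ \ge\ \frac4\pi .$$
For regular $M$, Theorem 1 provides a task with rational $\beta$, for which equality holds. ∎

No computable sequence tending to zero bounds $T_m$ from above, since otherwise $s$ would be computable. In the classes of Theorem 4, the empirical distance therefore overstates the true one by an expected amount that obeys no computable rate, for every task.

## IX. Conclusion and Additional Remarks

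We have determined the optimum distances of computable densities under computable log-convex derivative bounds. For Roumieu classes they correspond to a Solovay cone, and for Banach classes of regular weights they form an explicit translate of $\Pi_1$ within $I$. The results of [1], [2] exhibit hard instances within classes that also contain easy ones. Here, a condition on derivatives alone can make every instance hard.

Two restrictions should be kept in mind. First, we treat densities, whereas [1] also allows the positivity sets of functions that change sign. Such a function need not be flat on the boundary of its positivity set, and we make no claim about that case. Second, the exact translation in Theorem 1 is shown to be attained only for regular weights. Theorems 2 and 3 do not need regularity.

For the assessment of classifiers, the results show that the constants in a smoothness assumption matter beyond their size. Each bound $M_k$ may be an explicit rational number, and yet the sum of their ratios can place a limit on what is computable about every data model that satisfies them.
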